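# State-Transition Models Train at Constant Embedding Dimension in Nearly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-transition model predicts the next of $V$ tokens from the current one through learned input and output embeddings in $\mathbb R^d$. For transition laws with bounded logits of rank $r$, Choi, Wang and Huang (2026) proved that perturbed gradient descent with weight decay attains relative prediction gain $7/8$ after polynomially many iterations, provided $d=\Omega(\sqrt V)$. We show that the dimension need not grow with the vocabulary. The same algorithm attains and keeps gain $1-\varepsilon$ once $d$ is a sufficiently large multiple of $r/\varepsilon$. For every $\alpha>0$, it does so within $O(\log^{1+\alpha}V)$ iterations from a truncated Gaussian initialization. An untruncated initialization costs a further factor $V^{O(1/d)}$, which is bounded when $d\ge\log V$. Both requirements are nearly tight: gain above $7/8$ can require $d=\Omega(r)$, and the algorithm can require $\Omega(\log V)$ iterations. The guarantee extends to minibatch training on $V\operatorname{polylog}V$ sampled transitions. The proof shows that weight decay bounds each embedding separately, that nearly stationary points with low gain have an unstable direction spread over many states, and that the training path is short because of a quantitative Sard theorem.

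## 1 Introduction

Language models represent a large vocabulary by learned vectors of much smaller dimension. The simplest model with this feature has a one-token context. It assigns an input embedding $e_i\in\mathbb R^d$ and an output embedding $u_j\in\mathbb R^d$ to each of $V$ states, and predicts $\widehat P(j\mid i)\propto\exp(e_i\cdot u_j)$. Training both embeddings is already a nonconvex problem, and the cross-entropy has no uniform lower bound on its curvature.

Choi et al. (2026) gave a global guarantee for this *state-transition model*. They measure success by the relative prediction gain (RPG), which rescales the loss so that uniform guessing scores zero and the true law scores one. Their main theorem reaches gain $7/8$ with $d\ge C\sqrt V$, and its proof uses $O(V^5d^{16})$ iterations. Yet their ground truths can be represented in a fixed dimension $r$. We therefore ask:

> *Must the embedding dimension grow with the vocabulary for training to succeed, and how many iterations are needed?*

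We keep their untied model, ground-truth class and algorithm, and prove the following.

- **Gain $1-\varepsilon$ at constant dimension, in nearly logarithmic time.** A dimension of order $r/\varepsilon$ suffices for every $V$. With truncated Gaussian initialization, or with Gaussian initialization and $d\ge\log V$, the gain is reached after $O(\log^{1+\alpha}V)$ iterations (Theorem 4.1).
- **Sampled transitions and unperturbed training.** The guarantee survives when population gradients are replaced by minibatch gradients (Theorem 5.1). Without perturbations, gradient descent eventually reaches the same gain (Theorem 5.2).
- **Lower bounds.** The linear dependence of $d$ on $r$ is necessary for any method (Theorem 5.3). The iteration bound is sharp for our algorithm up to the exponent $\alpha$ (Theorem 5.4).
- **Proof technique.** We control the embeddings row by row. This makes the relevant curvature bounds independent of $V$ and permits a step size of order $V$.

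## 2 Related Work

**Low-rank softmax optimization.** The closest result, and to our knowledge the strongest earlier one for this problem, is Theorem 4.1 of Choi et al. (2026). From it we take the idea of testing the Hessian along a rotated factorization of the ground truth and then using convexity in the logits. Random projections of an optimum play a similar role in Mei et al. (2017).

Overparameterization removes spurious local minima under suitable strong convexity and smoothness conditions (Zhang, 2022; Ouyang et al., 2025; McRae and Zhang, 2026). The softmax loss does not satisfy these conditions globally. Ge et al. (2016) derive row bounds from first-order conditions by adding a special regularizer, whereas ordinary weight decay suffices here. Our dimension lower bound uses sign-pattern counting, as in Srebro et al. (2004).

**Perturbations and trajectory length.** Comparing two runs that differ along an unstable direction is the method of Jin et al. (2017; 2019). Their bounds depend on the Lipschitz constant of the Hessian, which grows with $V$ in our scaling. We instead follow a Rayleigh quotient, in the spirit of the logarithmic convexity method of Agmon and Nirenberg (1967). Saddle escape in spaces of measures is studied by Kim and Suzuki (2024) and Yamamoto et al. (2025).

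Bounding the length of a gradient path through the values of the objective follows Łojasiewicz and Kurdyka (1998). We combine this idea with Yomdin's (1983) quantitative Sard theorem and a Lyapunov–Schmidt reduction, a tool used for gradient flows by Simon (1983).

**Next-token prediction.** Recent scaling laws for bigram models treat one-hot inputs (Benhaim et al., 2026) or fixed random features (Enoch and Dohmatob, 2026). In our setting both embeddings are learned. Table 1 compares the available guarantees.

| Work | Initialization | Dimension | Gain | Iterations before the gain holds |
|---|---|---|---|---|
| Choi et al. (2026) | Gaussian | $d\ge C\sqrt V$ | $7/8$ | $O(V^5d^{15})$ |
| This work | Gaussian | $d\ge Cr/\varepsilon$ | $1-\varepsilon$ | $O(V^{60/d}\log^{1+\alpha}V)$ |
| This work | truncated Gaussian | $d\ge Cr/\varepsilon$ | $1-\varepsilon$ | $O(\log^{1+\alpha}V)$ |

*Table 1: Guarantees for the untied model. Our rows use failure probability $1/V$. Section 4 makes the comparison at exponentially small failure probability.*

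## 3 Problem Setup

Let $Q$ be a $V\times V$ transition table with positive entries. The parameters are $\Theta=(E,U)$ with $E,U\in\mathbb R^{V\times d}$, and the prediction is the row-wise softmax $P=\operatorname{softmax}(EU^\top)$. The risk and the Bayes risk are
$$
\mathcal R(\Theta)=-\frac1V\sum_{i,j}Q_{ij}\log P_{ij},\qquad \mathcal H=-\frac1V\sum_{i,j}Q_{ij}\log Q_{ij}.
$$

**Definition 3.1 (Relative prediction gain; Choi et al., 2026).**
$$
g(\Theta)=1-\frac{\mathcal R(\Theta)-\mathcal H}{\log V-\mathcal H}.
$$

**Ground-truth class.** Let $Z^\star$ be the entrywise logarithm of $Q$ with each row shifted to have mean zero. The class $\mathcal Q_{r,B,\Delta_0}$ consists of the tables with
$$
\operatorname{rank}Z^\star\le r,\qquad \max_{i,j}|Z^\star_{ij}|\le B,\qquad \log V-\mathcal H\ge\Delta_0.
$$
Increasing $B$ or decreasing $\Delta_0$ enlarges the class, so we assume $B\ge1\ge\Delta_0>0$.

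**Training algorithm.** We run
$$
\Theta_{t+1}=\Theta_t-h\big(\nabla\mathcal R(\Theta_t)+\lambda\Theta_t+\xi_t\big),\qquad \xi_t\overset{\rm iid}\sim\mathcal N\Big(0,\frac{\sigma^2}{2Vd}I\Big),\tag{1}
$$
with $h,\lambda,\sigma$ fixed in advance. Under *Gaussian initialization*, the entries of $\Theta_0$ are independent $\mathcal N(0,1/d)$ variables. Under *truncated initialization*, each is conditioned to lie within two standard deviations of zero. The initialization is independent of the perturbations.

**Technical challenges.** A bound on the total parameter norm does not stop the model from sending much of its probability to a few output states, and such states create large curvature. In addition, the natural step size is of order $V$. At that scale a single embedding can change the Hessian substantially while the average embedding barely moves, so generic saddle-escape bounds lose powers of $V$.

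## 4 Training Gain at Constant Embedding Dimension

Throughout, $C_B=48(B+5)B^2e^{3B}$.

**Theorem 4.1 (High gain at constant dimension).** *Fix $r,B,\Delta_0$, $\varepsilon\in(0,1)$ and $\alpha>0$. There are $c,C>0$, depending only on these quantities, with the following property. Let $Q\in\mathcal Q_{r,B,\Delta_0}$, let $T\ge1$ be an integer, and suppose*
$$
\frac{C_B\,r}{\varepsilon\Delta_0}\le d\le V,\qquad e^{-V}\le\delta\le\frac12 .
$$
*Put $\Lambda=\log(VT/\delta)$ and*
$$
\lambda=\frac{\varepsilon\Delta_0}{3B\sqrt r\,V},\qquad h=\eta V,\qquad
\eta=\begin{cases}c\,(\delta/V)^{60/d}&\text{for Gaussian initialization},\\ c&\text{for truncated initialization}.\end{cases}
$$
*Then, for a perturbation scale $\sigma\asymp\Lambda^{-2}V^{-1/2}$ that does not depend on $Q$,*
$$
\Pr\Big\{g(\Theta_t)>1-\varepsilon\ \text{ for every integer } t\in\big[C\Lambda^{1+\alpha}/\eta,\ T\big]\Big\}\ge1-\delta .
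$$

To compare with Choi et al. (2026), take Gaussian initialization, $\varepsilon=1/8$, $\delta=e^{-d}$ and any admissible $d\ge\log V$. Then $\eta$ is bounded below. Their conclusion, gain above $7/8$ on all of $[T/d,T]$, follows with $T=O(d^{2+\alpha})$ in place of $O(V^5d^{16})$. Our weight decay is one third of theirs.

The constants $c^{-1}$ and $C$ are very large, and our bounds on them are not polynomial in $r$, $B$ or $1/\varepsilon$. The next statement lets the accuracy improve with the dimension while the running time stays polynomial.

**Theorem 4.2 (Gain $1-O(r/d)$).** *Fix $r,B,\Delta_0$. For all sufficiently large $V$ and all $C_Br/\Delta_0<d\le V$, there are $\lambda,h,\sigma,T$, with $h^{-1},\sigma^{-1},T$ bounded by a fixed polynomial in $V$, such that the following holds for every $Q\in\mathcal Q_{r,B,\Delta_0}$. From Gaussian initialization, with probability at least $1-e^{-d}$,*
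$$
g(\Theta_t)>1-\frac{C_B\,r}{\Delta_0\,d}\qquad\text{for every integer }t\in[T/d,T].
$$

### 4.1 Proof Overview

Here one iteration counts as $\eta$ units of time, and distances are Frobenius distances divided by $\sqrt V$.

**Step 1: Localize every embedding.** The cross-entropy gradient can push an embedding outward only at a bounded rate, while the pull of weight decay grows with its length. After a short initial phase, every embedding therefore has norm bounded independently of $V$ (Lemma B.1).

**Step 2: Convert low gain into an unstable direction.** Near a stationary point, each column sum of $P$ is at most a constant depending only on $B$, up to a gradient error (Lemma B.2). A random rotation of the true factors then has softmax curvature $O(1/d)$, where the earlier bound was $O(V/d^2)$. If the gain is low, some rotation is a direction of negative curvature, and all its rows are bounded (Lemma B.3).

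**Step 3: Reach the gain and keep it.** Two runs that differ along this direction separate exponentially unless one of them moves. So while the objective is high, the trajectory travels a constant distance in every $O(\Lambda)$ units of time (Lemma B.4). On the other hand, nearly stationary points occupy very few objective values. This limits the distance travelled in time $\tau$ to $O(\tau^\beta)$ for every $\beta>0$ (Lemma B.5). Consequently the objective cannot stay high for longer than $O(\Lambda^{1+\alpha})$.

## 5 Extensions and Lower Bounds

### 5.1 Sampled Transitions and Unperturbed Training

In *minibatch training*, each iteration draws $m$ fresh next states from every row of $Q$. The average cross-entropy of these $mV$ transitions replaces $\mathcal R$ in (1).

**Theorem 5.1 (Sampled transitions).** *Theorem 4.1 also holds for minibatch training with any $m\ge C\Lambda^5$.*

With truncated initialization and $\delta=1/V$, a total of $O(V\log^{6+\alpha}V)$ transitions therefore suffices. Choi et al. (2026) considered sampled transitions only in experiments.

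**Theorem 5.2 (No perturbation).** *Use population gradients and the parameters of Theorem 4.1, but set $\sigma=0$. With probability at least $1-\delta$, the iterates converge to a point with gain above $1-\varepsilon$.*

**Proof overview.** The minibatch error is linear in the parameters and small in every row, so Step 3 absorbs it. Without noise, Step 1 and analyticity give convergence, and Step 2 shows that any limit with low gain is a strict saddle. This last argument gives no rate.

### 5.2 Lower Bounds

**Theorem 5.3 (Dimension).** *Let $r\ge60$ and let $V$ be a multiple of $2r$. There is $Q\in\mathcal Q_{r,1,0.3}$ such that $g(\Theta)\le7/8$ for every $\Theta$ of embedding dimension $d\le r/60$.*

**Theorem 5.4 (Iterations).** *Use the assumptions and parameters of Theorem 4.1, and suppose that $Q$ is doubly stochastic. Then*
$$
\Pr\Big\{g(\Theta_t)\ge\varepsilon\text{ for some }t\le\min\{T,\tfrac14\log_2V\}\Big\}\le\delta+C\Lambda^2V^{-1/4}.
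$$

An example of such a table is $\operatorname{softmax}(xx^\top)$ for a balanced vector $x\in\{\pm1\}^V$.

**Proof overview.** Matrices of rank $r/60$ have too few sign patterns to approximate a random $r\times r$ sign matrix. For the second bound, the random parameters have correlation of order $V^{-1/2}$ with the ground truth, and one iteration can at most double its accumulated effect.

## 6 Conclusion

For fixed logit bound, information gap and accuracy, an embedding dimension linear in the rank suffices to train the untied state-transition model. This order is also necessary for representing it accurately. The vocabulary size enters the iteration count almost only through a logarithm. Three questions remain open: a rate for unperturbed gradient descent, a time bound that is both polylogarithmic in $V$ and polynomial in $1/\varepsilon$, and the corresponding results for tied embeddings.

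## Proof organization

Appendix A rescales the problem and bounds its derivatives. Appendix B carries out the three steps and proves Theorems 4.1, 4.2 and 5.1. Appendix C proves the remaining theorems. Appendix D states the external results we use and proves the bound on near-critical values needed in Step 3.

## A Setup for the Proofs

**Notation.** We view $\Theta$ as a matrix with $2V$ rows $\Theta_a$, namely the $e_i$ and the $u_j$. We write $|\cdot|$ for the Euclidean norm and set
$$
\langle\Theta,\Theta'\rangle=\frac1V\sum_a\Theta_a\cdot\Theta'_a,\qquad \|\Theta\|^2=\langle\Theta,\Theta\rangle,\qquad \|\Theta\|_\infty=\max_a|\Theta_a|.
$$
Thus $\|\Theta\|\le\sqrt2\|\Theta\|_\infty$. The symbols $\mathbb E_i,\mathbb E_j,\mathbb E_{ij}$ denote uniform averages over states. Put
$$
\gamma=B\sqrt r,\qquad \kappa=e^B,\qquad \chi=(2B+10)e^{3B},\qquad \mu=\lambda V=\frac{\varepsilon\Delta_0}{3\gamma}.
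$$
The assumption on the dimension reads $d\ge8\gamma\chi/\mu$. Define
$$
F(\Theta)=\mathcal R(\Theta)-\mathcal H+\tfrac\mu2\|\Theta\|^2 .
$$
If $F(\Theta)<3\mu\gamma=\varepsilon\Delta_0$, then $g(\Theta)>1-\varepsilon$. The gradient of $F$ with respect to $\langle\cdot,\cdot\rangle$ is
$$
G=(G^E,G^U)=\big((P-Q)U+\mu E,\ (P-Q)^\top E+\mu U\big),
$$
and we write $H$ for the derivative of $G$.

**Training algorithm.** We treat population and minibatch training together. Let $\widehat Q_t$ be the empirical table at step $t$, or $Q$ itself for population gradients. Define the linear map
$$
N_t(E,U)=\big((Q-\widehat Q_t)U,\ (Q-\widehat Q_t)^\top E\big).
$$
With $s=\sigma\sqrt{V/2}$, the update is
$$
\Theta_{t+1}=\Theta_t-\eta\big(G(\Theta_t)+\omega_t\big),\qquad \omega_t=s\,\Xi_t+N_t\Theta_t,\tag{2}
$$
where $\Xi_t$ has independent $\mathcal N(0,1/d)$ entries.

Let $\mathcal X=\{\Theta:\mathbb E_ju_j=0\}$. Subtracting the mean row of $U$ leaves $P$ unchanged, and the rows of $P-Q$ and $Q-\widehat Q_t$ sum to zero. Hence $G$ and $N_t$ map $\mathcal X$ to itself, and the orthogonal projections of the iterates onto $\mathcal X$ obey (2) with $\Xi_t$ projected as well. From now on $\Theta_t$ and $\Xi_t$ denote these projections.

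**Densities.** For $\Theta\in\mathcal X$ write
$$
z_{ij}=e_i\cdot u_j,\qquad \psi_i=\log\mathbb E_je^{z_{ij}},\qquad p_{ij}=VP_{ij}=e^{z_{ij}-\psi_i},\qquad q_{ij}=VQ_{ij}.
$$
Both the learned and the true logits have zero row means. Jensen's inequality therefore gives
$$
\psi_i\ge0,\qquad p_{ij}\le e^{z_{ij}},\qquad e^{-2B}\le q_{ij}\le\kappa.\tag{3}
$$
For $R\ge1$ let $\mathcal B_R=\{\Theta\in\mathcal X:\|\Theta\|_\infty\le R\}$. On this convex set, $p_{ij}\le\Gamma:=\min\{V,e^{R^2}\}$. Put $M(R)=C_0\kappa\Gamma^2R^3$, where $C_0$ is a large absolute constant.

**Lemma A.1 (Derivative bounds).** *Let $\Theta,\Theta'\in\mathcal B_R$, $\Delta\in\mathcal X$ and $M=M(R)$.*

*(a) We have $F\le M$, $\|G\|_\infty\le M$ and $\|H\Delta\|\le M\|\Delta\|$. Both $F$ and $\mathcal R$ are $M$-Lipschitz on $\mathcal B_R$ for $\|\cdot\|$.*

*(b) We have $H=\mu I+D+K$, where $(D\Delta)_a=D_a\Delta_a$ with $0\preceq D_a\preceq MI$, and $\|K\Delta\|_\infty\le M\|\Delta\|$.*

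*(c) We have $\|(H(\Theta)-H(\Theta'))\Delta\|\le M\|\Theta-\Theta'\|\,\|\Delta\|_\infty$.*

*(d) We have $\|(K(\Theta)-K(\Theta'))\Delta\|\le C\|\Theta-\Theta'\|\,\|\Delta\|$. Each derivative of $G$ is bounded on $\mathcal B_R$ when arguments and values are measured in $\|\cdot\|_\infty$. These constants depend only on $R$, $B$ and the order of the derivative.*

*Proof.* The rows of the gradient are
$$
G^E_i=\mathbb E_j(p_{ij}-q_{ij})u_j+\mu e_i,\qquad G^U_j=\mathbb E_i(p_{ij}-q_{ij})e_i+\mu u_j.\tag{4}
$$
Let $\bar u_i=\mathbb E_jp_{ij}u_j$. Along $\Delta=(\dot E,\dot U)$,
$$
\dot p_{ij}=p_{ij}\big[\dot e_i\cdot(u_j-\bar u_i)+e_i\cdot\dot u_j-e_i\cdot\mathbb E_lp_{il}\dot u_l\big].\tag{5}
$$
Differentiating (4) gives the decomposition in (b), with
$$
D^E_i=\mathbb E_jp_{ij}(u_j-\bar u_i)(u_j-\bar u_i)^\top,\qquad D^U_j=\mathbb E_ip_{ij}e_ie_i^\top,
$$
$$
\begin{aligned}
(K\Delta)^E_i&=\mathbb E_j\big[(p_{ij}-q_{ij})I+p_{ij}(u_j-\bar u_i)e_i^\top\big]\dot u_j,\\
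(K\Delta)^U_j&=\mathbb E_i\big[(p_{ij}-q_{ij})I+p_{ij}e_i(u_j-\bar u_i)^\top\big]\dot e_i-\mathbb E_l\big[\mathbb E_ip_{ij}p_{il}e_ie_i^\top\big]\dot u_l .
\end{aligned}\tag{6}
$$
Thus $(K\Delta)_a=V^{-1}\sum_{a'}K_{aa'}\Delta_{a'}$ with blocks of operator norm $O(\kappa\Gamma^2R^2)$. This proves (b). Part (a) follows from (b), (4) and $\mathcal R-\mathcal H\le B+2R^2$.

For (c), note that $F-\mathbb E_i\psi_i$ is a quadratic polynomial. Take three directions $\Delta^1,\Delta^2,\Delta^3$ and put $w^l_{ij}=|\dot e^l_i|+|\dot u^l_j|$. The first variations of $z_{ij}$ are bounded by $Rw^l_{ij}$, and its second variations by $w^l_{ij}w^{l'}_{ij}$.

The third derivative of $\psi_i$ is the third central moment of the first variations under $P_{i,:}$, plus three covariances between a first and a second variation. We have $w^3_{ij}\le2\|\Delta^3\|_\infty$ and $\mathbb E_{ij}p_{ij}(w^l_{ij})^2\le2\Gamma\|\Delta^l\|^2$. By Cauchy–Schwarz, the third derivative of $F$ is therefore $O(\Gamma R^3)\|\Delta^1\|\|\Delta^2\|\|\Delta^3\|_\infty$. Integrating along the segment from $\Theta'$ to $\Theta$ gives (c).

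For (d), equations (5) and (6) show that the variation of $K_{aa'}$ along $\Delta$ has operator norm at most $C(|\Delta_a|+|\Delta_{a'}|+\|\Delta\|)$. The norm of an operator with blocks $V^{-1}\dot K_{aa'}$ is at most $(V^{-2}\sum\|\dot K_{aa'}\|_{\rm op}^2)^{1/2}$. This gives the first claim. Repeated differentiation of (4) using (5) produces a bounded number of averages of products of the $p_{ij}$, the $q_{ij}$, rows and inner products of rows. This gives the second. ∎

**Constants.** For the rest of the paper, set
$$
A=\frac{\kappa^2(2B+10)}{\mu^3},\qquad R^2=A+1,\qquad M=M(R),\qquad b=\frac{2M}\mu,\qquad \rho=\frac{\mu^2}{80M^2}.
$$
Note that $Mb\rho=\mu/40$. Let $R_0^2=8+12\log(16V/\delta)/d$ for Gaussian initialization and $R_0=4$ for truncated initialization. Finally, put
$$
R_1^2=R_0^2+A,\qquad M_1=M(R_1),\qquad R_2^2=8+\frac{12\log(16VT/\delta)}d,\qquad \nu=s(R_1+R_2).
$$

**Two probability bounds.** A vector $x\sim\mathcal N(0,I_d/d)$ satisfies $|x|^2\le2+3y/d$ with probability at least $1-e^{-y}$, by (T2) in Appendix D.1. Centering at most doubles the largest row norm. We apply this to all rows, and apply (T2) to the $Vd$ entries of $E_0$ using $\delta\ge e^{-V}$. It follows that the event
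$$
\mathcal E=\big\{\|\Theta_0\|_\infty\le R_0,\quad \mathbb E_i|e_i(0)|^2\le4,\quad \|\Xi_t\|_\infty\le R_2\text{ for all }t<T\big\}
$$
has probability at least $1-\delta/2$.

Next, for $0<s\le1$ and any $\Delta$ independent of $N_t$,
$$
\Pr\{\|N_t\Delta\|_\infty>s\|\Delta\|_\infty\}\le\pi,\tag{7}
$$
where $\pi=0$ for population gradients and $\pi=4V\exp(-ms^2/(4\kappa))$ for minibatches. To see this, normalize $\|\Delta\|_\infty=1$. Each row of $N_t\Delta$ is a sum of independent centered vectors of norm at most $2/m$. Their total second moment is at most $\kappa/m$, since the row and column sums of $Q$ are at most $\kappa$. Now apply (T3) to each of the $2V$ rows.

## B Proof of Theorem 4.1

Throughout this appendix we assume $\eta\le(M_1+1)^{-2}$. This is verified when the parameters are chosen at the end.

### B.1 Step 1: Localize Every Embedding

Since $\mathbb E_j(p_{ij}-q_{ij})=0$, we have $\mathbb E_j(p_{ij}-q_{ij})z_{ij}=\mathbb E_j(p_{ij}-q_{ij})\log p_{ij}$. Using the nonnegativity of relative entropy twice,
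$$
e_i\cdot G^E_i-\mu|e_i|^2\ \ge\ \mathbb E_jq_{ij}\log\frac1{p_{ij}}\ \ge\ \mathbb E_jq_{ij}\log\frac1{q_{ij}}\ \ge\ -B.\tag{8}
$$
For the output rows, (3) gives $p_{ij}z_{ij}\ge-1$. Hence
$$
u_j\cdot G^U_j\ \ge\ \mu|u_j|^2-1-\kappa|u_j|\,\mathbb E_i|e_i|\ \ge\ \frac\mu2|u_j|^2-1-\frac{\kappa^2}{2\mu}\mathbb E_i|e_i|^2.\tag{9}
$$

**Lemma B.1 (Row bounds).** *Suppose that $\|\Theta_0\|_\infty\le R_0$, $\mathbb E_i|e_i(0)|^2\le4$, and $\|\omega_t\|_\infty\le1/(2R_1)$ for $t<T$. Then, for $t\le T$,*
$$
\|\Theta_t\|_\infty^2\le(1-\eta\mu)^tR_0^2+A.
$$
*In particular, $\Theta_t\in\mathcal B_{R_1}$ for all $t\le T$, and $\Theta_t\in\mathcal B_R$ once $t\ge t_{\rm b}:=\lceil2\log R_0/(\eta\mu)\rceil$.*

*Proof.* We use induction on $t$. While the iterates lie in $\mathcal B_{R_1}$, expanding the square in (2) gives
$$
|\Theta_a(t+1)|^2\le|\Theta_a(t)|^2-2\eta\,\Theta_a(t)\cdot G_a(\Theta_t)+2\eta .
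$$
By (8), $|e_i(t+1)|^2\le(1-\eta\mu)|e_i(t)|^2+\eta(2B+2)$. Iterating,
$$
|e_i(t+1)|^2\le(1-\eta\mu)^{t+1}|e_i(0)|^2+(2B+2)/\mu .
$$
Averaging over $i$ shows that $\mathbb E_i|e_i|^2\le(2B+6)/\mu$ at all these times. Then (9) gives
$$
|u_j(t+1)|^2\le(1-\eta\mu)|u_j(t)|^2+\eta\big(4+\kappa^2(2B+6)/\mu^2\big)\le(1-\eta\mu)|u_j(t)|^2+\eta\mu A .
$$
These bounds imply the claim at time $t+1$. ∎

### B.2 Step 2: Convert Low Gain into an Unstable Direction

The row bound alone controls the column sums of $P$ only by $e^{R^2}$. Near stationarity we can remove the dependence on $R$. This is what makes the dimension linear in $r/\varepsilon$.

**Lemma B.2 (Column sums).** *If $\Theta\in\mathcal B_R$ and $R\|G\|\le1$, then $\mathbb E_ip_{ij}\le\chi+R|G^U_j|$ for every $j$.*

*Proof.* We first bound the normalizers. Because $\mathbb E_jz_{ij}=0$, we have $\psi_i=\mathbb E_j\log(1/p_{ij})$. Also, $q(\log p)_+\le q(\log(p/q))_++Bq\le p+Bq$ when $0<q\le\kappa$. By (3) and (8),
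$$
\psi_i\le e^{2B}\,\mathbb E_jq_{ij}\Big(\log\frac1{p_{ij}}\Big)_+=e^{2B}\,\mathbb E_jq_{ij}\Big(\log\frac1{p_{ij}}+(\log p_{ij})_+\Big)\le e^{2B}\big(R|G^E_i|+1+B\big).
$$
Therefore $\mathbb E_i\psi_i\le e^{2B}(B+2)$.

Next, for $p>0$ and $0<q\le\kappa$,
$$
(p-q)\log p\ge p-\kappa(B+8).
$$
Indeed, the left side is at least $-1$ when $p\le1$, at least $-\kappa B$ when $1\le p\le e^2\kappa$, and at least $p$ when $p\ge e^2\kappa$. Since $z_{ij}=\log p_{ij}+\psi_i$ and $\psi_i\ge0$,
$$
R|G^U_j|\ge u_j\cdot G^U_j\ge\mathbb E_i(p_{ij}-q_{ij})z_{ij}\ge\mathbb E_ip_{ij}-\kappa(B+8)-\kappa\,\mathbb E_i\psi_i\ge\mathbb E_ip_{ij}-\chi .\qquad∎
$$

**Lemma B.3 (An unstable direction with bounded rows).** *Let $\Theta\in\mathcal B_R$ satisfy $F\ge2\mu\gamma$ and $\|G\|\le\mu\gamma/(6R^3)$. Then there is $\Delta^\star\in\mathcal X$ with*
$$
\|\Delta^\star\|=1,\qquad \|\Delta^\star\|_\infty\le b,\qquad \langle\Delta^\star,H\Delta^\star\rangle\le-\mu/4 .
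$$

*Proof.* By (T1), $Z^\star=XY^\top$, where $X$ and $Y$ have $r_0\le r\le d$ columns, all their rows have squared norm at most $\gamma$, and $Y^\top\mathbf 1=0$. For $O\in\mathbb R^{r_0\times d}$ with orthonormal rows, let $\Delta=(\dot E,\dot U)=(XO,YO)\in\mathcal X$. Then $\dot E\dot U^\top=Z^\star$ and $\|\Delta\|_\infty^2\le\gamma$. Moreover,
$$
\langle\Delta,H\Delta\rangle=\mathbb E_i\operatorname{Var}_{j\sim P_{i,:}}(\dot e_i\cdot u_j+e_i\cdot\dot u_j)+2\,\mathbb E_{ij}(p_{ij}-q_{ij})Z^\star_{ij}+\mu\|\Delta\|^2 .\tag{10}
$$
For a uniformly random $O$, the mean of $(x^\top Ou)^2$ is $|x|^2|u|^2/d$. By Lemma B.2, the mean of the first term in (10) is thus at most
$$
\frac{2\gamma}d\,\mathbb E_{ij}p_{ij}\big(|u_j|^2+|e_i|^2\big)\le\frac{2\gamma}d\big(\chi\|\Theta\|^2+R^3\|G\|\big)\le\frac F2+R^3\|G\|.
$$
The last step uses $d\ge8\gamma\chi/\mu$ and $\mu\|\Theta\|^2\le2F$. Fix an $O$ for which the first term is at most its mean.

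The risk is convex in the logits and equals $\mathcal H$ at $Z^\star$. So the second term in (10) is at most
$$
2\,\mathbb E_{ij}(p_{ij}-q_{ij})z_{ij}-2(\mathcal R-\mathcal H)=\langle G,\Theta\rangle-2F .
$$
The third term is at most $2\mu\gamma$. Altogether,
$$
\langle\Delta,H\Delta\rangle\le-\tfrac32F+2\mu\gamma+3R^3\|G\|\le-\tfrac12\mu\gamma\le-\tfrac\mu4\|\Delta\|^2 .
$$
Lemma A.1(a) now gives $M\|\Delta\|^2\ge\mu\gamma/2$. Hence $\|\Delta\|_\infty^2\le\gamma\le b\|\Delta\|^2$. Since $b\ge1$, we may take $\Delta^\star=\Delta/\|\Delta\|$. ∎

### B.3 Step 3: Reach the Gain and Keep It

Call an interval of iterations $[t_0,t_1]$ *regular* if $\Theta_t\in\mathcal B_R$ for $t_0\le t\le t_1$ and $\|\omega_t\|_\infty\le\nu$ for $t_0\le t<t_1$. Its *path length* is $\eta\sum_{t_0\le t<t_1}\|G(\Theta_t)\|$. Call it *stalled* if it is regular, its path length is at most $\rho$, and $F(\Theta_{t_0})\ge2\mu\gamma$.

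**Part 1: Stalling is unlikely.**

**Lemma B.4 (Escape).** *Let $n$ be an integer with $\ell=\eta n\ge1$, and suppose that $s>0$ and $2\ell\nu\le\rho$. For every fixed $t_0$,*
$$
\Pr\{[t_0,t_0+n]\text{ is stalled}\}^2\le\frac V{\eta s}e^{-\mu\ell/64}+n\pi .
$$

*Proof.* Condition on the history up to $t_0$, and relabel so that $t_0=0$. It suffices to prove the bound conditionally. Let $\mathcal S$ be the event that $[0,n]$ is stalled. On $\mathcal S$,
$$
\sum_{t<n}\|\Theta_{t+1}-\Theta_t\|\le\rho+\sqrt2\,\ell\nu\le2\rho,\tag{11}
$$
and $\|G(\Theta_t)\|\le\rho$ for some $t<n$. Thus $\|G(\Theta_0)\|\le3M\rho\le\mu\gamma/(6R^3)$. Either $\mathcal S$ is empty, or Lemma B.3 provides a direction $\Delta^\star$ at $\Theta_0$. Assume the latter.

*Coupling.* The coordinate $\zeta=\langle\Xi_0,\Delta^\star\rangle$ has law $\mathcal N(0,1/(Vd))$ and is independent of all the remaining randomness. Replace it by an independent copy $\zeta'$ and keep everything else, including the minibatches. This gives a second run $\Theta'_t$ with stalling event $\mathcal S'$. Given the shared randomness, $\mathcal S$ and $\mathcal S'$ are independent and equally likely. By Jensen's inequality, $\Pr(\mathcal S)^2\le\Pr(\mathcal S\cap\mathcal S')$.

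Let $\Delta_t=\Theta_t-\Theta'_t$, and let $\bar H_t$ be the average of $H$ over the segment from $\Theta'_t$ to $\Theta_t$. Then
$$
\Delta_1=\eta s(\zeta'-\zeta)\Delta^\star,\qquad \Delta_{t+1}=(I-\eta\bar H_t)\Delta_t-\eta N_t\Delta_t\quad(t\ge1).
$$
By (7), outside an event of probability $n\pi$ we have $\zeta\ne\zeta'$ and $\|N_t\Delta_t\|_\infty\le s\|\Delta_t\|_\infty$ for $1\le t<n$. Assume this, and assume that $\mathcal S\cap\mathcal S'$ occurs.

Let $w_t=\frac12(\|\Theta_{t+1}-\Theta_t\|+\|\Theta'_{t+1}-\Theta'_t\|)$. By (11) and Lemma A.1(c),
$$
\sum_{t<n}w_t\le2\rho,\qquad \|(\bar H_{t+1}-\bar H_t)\Delta\|\le Mw_t\|\Delta\|_\infty .\tag{12}
$$

*Induction.* Put $\varrho_t=\langle\Delta_t,\bar H_t\Delta_t\rangle/\|\Delta_t\|^2$. We claim that, for $1\le t\le n$, the difference $\Delta_t$ is nonzero and
$$
\|\Delta_t\|_\infty\le b\|\Delta_t\|,\qquad \varrho_t\le-\frac\mu4+Mb\sum_{l<t}(w_l+6\eta s).\tag{13}
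$$
For $t=1$ this follows from Lemma B.3 and (12), because $\bar H_0=H(\Theta_0)$. Suppose it holds at some $t<n$. Since $s\le\nu\le\rho/(2\ell)$, we get $\varrho_t\le-\mu/4+5Mb\rho=-\mu/8$.

Write $\widetilde\Delta=(I-\eta\bar H_t)\Delta_t$. Taking the inner product with $\Delta_t$ shows that $\|\widetilde\Delta\|\ge(1+\eta\mu/8)\|\Delta_t\|$. Also, $\|\Delta_{t+1}-\widetilde\Delta\|\le\sqrt2\,\eta sb\|\Delta_t\|$ and $\sqrt2\,sb\le\mu/16$. Therefore
$$
\|\Delta_{t+1}\|\ge(1+\eta\mu/16)\|\Delta_t\|.\tag{14}
$$
Next we use Lemma A.1(b). Each block $(1-\eta\mu)I-\eta D_a$ has norm at most $1-\eta\mu$, and $s\le\mu/2$. Hence
$$
\|\Delta_{t+1}\|_\infty\le(1-\eta\mu/2)\|\Delta_t\|_\infty+\eta M\|\Delta_t\|\le b\|\Delta_t\|\le b\|\Delta_{t+1}\| .
$$
This is the first part of (13). For the second part, we pass from $\varrho_t$ to $\varrho_{t+1}$ in three moves.

1. Replacing $\Delta_t$ by $\widetilde\Delta$ reweights each eigenvalue $x$ of $\bar H_t$ by $(1-\eta x)^2$. This weight decreases in $x$ on $[-M,M]$, so the Rayleigh quotient does not increase.
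2. Replacing $\widetilde\Delta$ by $\Delta_{t+1}$ moves the normalized vector by at most $2\sqrt2\,\eta sb$. The quotient is $2M$-Lipschitz on the unit sphere, so it increases by at most $6Mb\eta s$.
3. Replacing $\bar H_t$ by $\bar H_{t+1}$ adds at most $Mbw_t$, by (12) and the row bound just proved.

This completes the induction.

*Conclusion.* By (11), $\|\Delta_n\|\le4\rho\le1$. Since $n\ge2$, (14) then forces
$$
\eta s|\zeta-\zeta'|\le(1+\eta\mu/16)^{-(n-1)}\le e^{-\mu\ell/64}.
$$
The density of $\zeta-\zeta'$ is at most $\sqrt{Vd}/2\le V/2$, which proves the lemma. ∎

**Part 2: The path is short.** On a regular interval, Lemma A.1(a) and $\eta M\le1$ give
$$
F(\Theta_{t+1})\le F(\Theta_t)-\tfrac\eta2\|G(\Theta_t)\|^2+\tfrac\eta2\|\omega_t\|^2\le F(\Theta_t)-\tfrac\eta2\|G(\Theta_t)\|^2+\eta\nu^2 .\tag{15}
$$

**Lemma B.5 (Path length).** *Let $[t_0,t_1]$ be regular, with $\tau=\eta(t_1-t_0)\ge1$ and $\nu\le1/\tau$. For every $\beta>0$, its path length is at most*
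$$
L(\tau):=\min\{2\sqrt{M\tau},\ C_\beta\tau^\beta\},
$$
*where $C_\beta$ depends only on $r,B,\mu,\beta$.*

*Proof.* Write $v_t=\|G(\Theta_t)\|$. Summing (15) gives $\eta\sum v_t^2\le2(M+1)\le4M$. The first bound follows by Cauchy–Schwarz.

For the second bound, the steps with $v_t>1$ contribute at most $4M$, and those with $v_t\le1/\tau$ contribute at most $1$. Each remaining step has $v_t\in(v/2,v]$ for a power of two $v\in[1/\tau,1]$. Fix such a $v$.

Let $f_t=F(\Theta_t)-\eta\nu^2(t-t_0)$. By (15), the intervals $I_t=(f_t-\eta v_t^2/2,\ f_t]$ are disjoint. If $v_t\le v$, every point of $I_t$ is within $v^2/2+\tau\nu^2\le2v$ of the set
$$
\Sigma(v)=\{F(\Theta):\Theta\in\mathcal B_R,\ \|G(\Theta)\|\le v\}.
$$
By Lemma D.1, the $2v$-neighborhood of $\Sigma(v)$ has measure at most $Cv^{1-\beta}$. Each step with $v_t\in(v/2,v]$ has $|I_t|\ge\eta v_tv/4$. These steps therefore contribute at most $4Cv^{-\beta}$ to the path length. Summing the geometric series over $v$ gives $O(\tau^\beta)$. ∎

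**Part 3: Combining the two estimates.**

**Lemma B.6 (Persistent gain).** *Let $n,k$ be positive integers with $\ell=\eta n\ge1$, and put $\tau=k\ell$. Suppose that $s>0$ and*
$$
\text{(i) }2\nu\max\{R_1,\tau/\rho\}\le1,\qquad \text{(ii) }L(\tau)\le k\rho,\qquad \text{(iii) }\frac V{\eta s}e^{-\mu\ell/64}+n\pi\le\Big(\frac\delta{4T}\Big)^2 .
$$
*Then, with probability at least $1-\delta$, $g(\Theta_t)>1-\varepsilon$ for all $t_{\rm b}+kn\le t\le T$.*

*Proof.* We require three events:

- the event $\mathcal E$ occurs;
- $\|N_t\Theta_t\|_\infty\le s\|\Theta_t\|_\infty$ for every $t<T$;
- no interval $[t_0,t_0+n]$ with $t_0<T$ is stalled.

By (7), Lemma B.4 and (iii), they fail with probabilities at most $\delta/2$, $\delta/4$ and $\delta/4$. Assume that all three hold. Whenever $\Theta_t\in\mathcal B_{R_1}$, we have $\|\omega_t\|_\infty\le\nu\le1/(2R_1)$. Induction with Lemma B.1 therefore shows that $[t_{\rm b},T]$ is regular.

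Fix $t\in[t_{\rm b}+kn,T]$, and split $[t-kn,t]$ into $k$ blocks of $n$ steps. By Lemma B.5 and (ii), some block has path length at most $\rho$. This block is not stalled, so $F<2\mu\gamma$ at its first iterate. From there to time $t$, (15) allows an increase of at most $\tau\nu^2\le\rho^2\le\mu\gamma$. Hence $F(\Theta_t)<3\mu\gamma$. ∎

**Proof of Theorems 4.1 and 5.1.** We may assume $\alpha\le1/4$. We have $(M_1+1)^2\le24C_0^2\kappa^2e^{5R_1^2}$. The right side is a constant for truncated initialization, and at most $C(V/\delta)^{60/d}$ for Gaussian initialization. So $\eta\le(M_1+1)^{-2}$ when $c$ is small. The quantities $M$ and $1/\rho$ are bounded independently of $V$ and $d$.

Choose
$$
\beta=\frac\alpha{1+\alpha},\qquad n=\lceil C_1\Lambda/\eta\rceil,\qquad \ell=\eta n,\qquad k=\big\lceil(C_\beta/\rho)^{1+\alpha}\ell^\alpha\big\rceil,\qquad s=\ell^{-2},
$$
where $C_1$ is a large constant. For minibatch training take $m\ge\ell^5$. Then $\sigma=s\sqrt{2/V}$ has the stated order, and $t_{\rm b}+kn\le C\Lambda^{1+\alpha}/\eta$. We may assume $t_{\rm b}+kn\le T$, since otherwise the window in the theorem is empty.

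It remains to check the conditions of Lemma B.6. Condition (ii) holds by the choice of $k$. For (i), we have $R_1,R_2=O(\sqrt\ell)$, $\nu=O(\ell^{-3/2})$ and $\tau=O(\ell^{5/4})$, with constants independent of $C_1\ge1$. So (i) holds when $C_1$ is large.

Finally, $1/\eta\le n\le T$, so the left side of (iii) is at most
$$
e^\Lambda\big(\ell^2e^{-\mu\ell/64}+4e^{-\ell/(4\kappa)}\big).
$$
For large $C_1$ this is below $e^{-2\Lambda}/16\le(\delta/(4T))^2$. ∎

**Proof of Theorem 4.2.** Take $\varepsilon=C_Br/(\Delta_0d)$ and $\delta=e^{-d}$. Then $\mu\ge1/V$. Since also $\Gamma\le V$, the quantities $R_1$, $M_1$ and $1/\rho$ are bounded by a fixed polynomial in $V$. Choose
$$
\eta=(M_1+1)^{-2},\qquad n=\lceil V^3/\eta\rceil,\qquad k=\lceil4M\ell/\rho^2\rceil,\qquad T=d\,(t_{\rm b}+kn),
$$
and let $s$ be the largest value allowed by condition (i) of Lemma B.6. Then $1/\eta$, $T$ and $1/s$ are polynomially bounded. Condition (ii) follows from $L(\tau)\le2\sqrt{M\tau}$. Condition (iii) holds for large $V$, because $\pi=0$, $\mu\ell\ge V^2$ and $\delta\ge e^{-V}$. ∎

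## C Unperturbed Training and Lower Bounds

### C.1 Proof of Theorem 5.2

With probability at least $1-\delta$, the initialization satisfies the assumptions of Lemma B.1, which then applies for every $T$. The iterates eventually stay in $\mathcal B_R$ and satisfy (15) with $\nu=0$. By (T4) they converge, and the limit is a critical point because the step size is fixed. It suffices to show that convergence to a critical point of $\mathcal B_R$ with $F\ge2\mu\gamma$ has probability zero.

We follow the argument of Lee et al. (2016). Let $\Phi(\Theta)=\Theta-\eta G(\Theta)$. At such a critical point, the Jacobian of $\Phi$ is invertible, and by Lemma B.3 it has an eigenvalue above one. By (T5), the point has a neighborhood in which only a null set of forward orbits can remain. Countably many of these neighborhoods cover all such points.

The Jacobian determinant of $\Phi$ is analytic on $\mathcal X$ and not identically zero, so preimages of null sets under $\Phi$ are null. The initializations that converge to such a point therefore form a null set. Since $\Theta_0$ has a density on $\mathcal X$, the theorem follows. ∎

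### C.2 Proof of Theorem 5.3

It suffices to treat $d=\lfloor r/60\rfloor$. The entries of an $r\times r$ matrix of rank at most $d$ are quadratic polynomials in $2rd$ variables. By (T6), such matrices have at most $(8er/d)^{2rd}\le e^{r^2/4}$ sign patterns.

By Hoeffding's inequality, a uniformly random $S\in\{\pm1\}^{r\times r}$ agrees with a given pattern on more than $7/8$ of its entries with probability at most $e^{-9r^2/32}$. Since $9/32>1/4$, we can fix an $S$ that has no such agreement with any of these patterns.

Divide the current states into $r$ equal groups. Divide the next states into $V/2$ ordered pairs, and these pairs into $r$ equal groups. For a state $i$ in group $a$ and a pair $(j,j')$ in group $a'$, set $Z^\star_{ij}=S_{aa'}$ and $Z^\star_{ij'}=-S_{aa'}$. Let $Q=\operatorname{softmax}(Z^\star)$.

The matrix $Z^\star$ is centered and has rank at most $r$. In each row of $Q$, every pair has probability $2/V$, and its favored state has conditional probability $x=1/(1+e^{-2})$. The information gap is thus the binary divergence $\Delta_1=\mathrm{KL}(x\,\|\,1/2)>0.3$.

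Consider any model of dimension $d$. By the chain rule for relative entropy, its excess risk is at least the average, over states and pairs, of the divergence within the pair. This divergence is at least $\Delta_1$ unless $S_{aa'}\,e_i\cdot(u_j-u_{j'})>0$. So $g(\Theta)$ is at most the fraction of combinations of a state and a pair that have the correct sign.

If this fraction exceeded $7/8$, then by averaging we could choose one representative from each group and keep it above $7/8$. The resulting $r\times r$ matrix with entries $e_i\cdot(u_j-u_{j'})$ has rank at most $d$. This contradicts the choice of $S$. ∎

### C.3 Proof of Theorem 5.4

Let $\Theta^0_t=(E^0_t,U^0_t)$ be the run on the uniform table, with the same initialization and perturbations. Lemma B.1 does not use the information gap. So on $\mathcal E$, both runs stay in $\mathcal B_{R_1}$ up to time $T$.

Put $S=Q-\mathbf 1\mathbf 1^\top/V$ and $f_t=\|(SU^0_t,\ S^\top E^0_t)\|$. The rows and columns of $S$ sum to zero and have squared norm at most $\kappa^2/V$. Conditionally on $\mathcal E$, the law of $\Theta^0_t$ is invariant under separate permutations of the rows of $E^0_t$ and of $U^0_t$.

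For weights $w_j$ with zero sum, vectors $x_j$ with mean $\bar x$, and a uniform permutation $\varsigma$,
$$
\mathbb E\Big|\sum_jw_jx_{\varsigma(j)}\Big|^2=\frac{|w|^2}{V-1}\sum_j|x_j-\bar x|^2 .
$$
It follows that $\mathbb E[f_t\mid\mathcal E]\le2\kappa R_1/\sqrt V$.

Because $\eta M_1\le1$, on $\mathcal E$ we have
$$
\|\Theta_{t+1}-\Theta^0_{t+1}\|\le2\|\Theta_t-\Theta^0_t\|+\eta f_t .
$$
On $\mathcal X$, the risk equals $\log V+\mathbb E_i\psi_i-\mathbb E_i\,e_i\cdot(SU)_i$. Hence $\mathcal R(\Theta^0_t)\ge\log V-R_1f_t$. Let $t_1=\min\{T,\lfloor\frac14\log_2V\rfloor\}$. Since $\mathcal R$ is $M_1$-Lipschitz,
$$
\max_{t\le t_1}\big(\log V-\mathcal R(\Theta_t)\big)\le R_1V^{1/4}\sum_{t\le t_1}f_t .
$$
The right side has conditional mean $O(\Lambda^2V^{-1/4})$, because $R_1^2$ and $t_1$ are $O(\Lambda)$. Gain at least $\varepsilon$ requires the left side to be at least $\varepsilon\Delta_0$. Markov's inequality completes the proof. ∎

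## D Auxiliary Results for the Main Proofs

### D.1 Results from the Literature

**(T1) Bounded factorization** (a consequence of John's theorem; see the lemma "Rank versus max-norm" in Choi et al., 2026). A matrix of rank $r_0$ with entries in $[-B,B]$ equals $XY^\top$, where $X,Y$ have $r_0$ columns and rows of squared norm at most $B\sqrt{r_0}$. If its rows sum to zero, then $Y^\top\mathbf 1=0$.

**(T2) Chi-square tail** (Laurent and Massart, 2000). A chi-square variable with $N$ degrees of freedom exceeds $N+2\sqrt{Ny}+2y$ with probability at most $e^{-y}$. This threshold is at most $2N+3y$.

**(T3) Vector Bernstein inequality** (Pinelis, 1994). Let $X_l$ be independent centered Euclidean vectors with $|X_l|\le u$ and $\sum_l\mathbb E|X_l|^2\le w$. Then $\Pr\{|\sum_lX_l|\ge s\}\le2\exp\big(-s^2/(2w+2us/3)\big)$.

**(T4) Convergence for analytic functions** (Absil et al., 2005). Let $f$ be real analytic and let $x_{t+1}=x_t-\eta\nabla f(x_t)$ be a bounded sequence. If $f(x_t)-f(x_{t+1})\ge\frac\eta2|\nabla f(x_t)|^2$ for all large $t$, then the sequence converges.

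**(T5) Center-stable manifold theorem** (Shub, 1987, Theorem III.7). Suppose a smooth local diffeomorphism has a fixed point at which its Jacobian has an eigenvalue of modulus above one. Then that point has a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension.

**(T6) Sign patterns** (Warren's theorem, in the form of Alon, 1995). If $N\ge n$, then $N$ real polynomials of degree at most $D$ in $n$ variables realize at most $(8eDN/n)^n$ sign vectors in $\{-,0,+\}^N$.

**(T7) Quantitative Sard theorem** (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 9). Let $\phi$ be a real function on the unit ball of $\mathbb R^N$ whose derivatives up to order $k\ge2$ are continuous and bounded by $L$. For $0<v\le1$, the set $\{\phi(x):|\nabla\phi(x)|\le v\}$ can be covered by $C(N,k,L)\,v^{-N/k}$ intervals of length $v$.

### D.2 Near-Critical Values

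Applying (T7) directly to $F$ would give constants that depend on $Vd$. We first reduce $F$ to a function of boundedly many variables.

**Lemma D.1 (Few near-critical values).** *For every $\beta>0$ there is a constant $C$, depending only on $r,B,\mu,\beta$, such that for $0<v\le1$ the set*
$$
\Sigma(v)=\{F(\Theta):\Theta\in\mathcal B_R,\ \|G(\Theta)\|\le v\}
$$
*can be covered by $Cv^{-\beta}$ intervals of length $v$.*

*Proof.* In Parts 1–4, constants depend only on $B$ and $\mu$. Since $\Sigma(v)\subset[0,M]$, it suffices to treat small $v$. It also suffices to use intervals of length $Cv$.

**Part 1: Reduce to bounded $d$.** Write $G=(S+\mu I)\Theta$, where $S$ is the symmetric $2V\times2V$ matrix with off-diagonal blocks $P-Q$ and $(P-Q)^\top$ and zero diagonal blocks. Its squared Frobenius norm is $2\,\mathbb E_{ij}(p_{ij}-q_{ij})^2\le C$. So at most $d_1=\lceil4C/\mu^2\rceil$ of its eigenvalues lie below $-\mu/2$.

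If $\|G\|\le v$, the component of $\Theta$ along the other eigenvectors has norm at most $2v/\mu$. The best approximation of $\Theta$ of rank at most $d_1$ is therefore within $2v/\mu$ of $\Theta$. This approximation is $\Theta$ multiplied on the right by an orthogonal projection, so it lies in $\mathcal B_R$. By Lemma A.1(a), passing to it changes $F$ and $G$ by at most $Cv$.

Rotating the embedding space and deleting zero columns change neither $F$ nor $\|G\|$. After replacing $v$ by $Cv$, we may therefore assume $d\le d_1$.

**Part 2: Cluster the states.** Let $\theta\in(0,1)$ be a small constant, to be fixed by the requirements of Parts 3 and 4. With the factors from (T1),
$$
q_{ij}=\frac{e^{x_i\cdot y_j}}{\mathbb E_le^{x_i\cdot y_l}} .
$$
This is a Lipschitz function of $(x_i,y_j)$, and these vectors lie in a ball of radius $\sqrt\gamma$ in dimension at most $r$. We can thus partition the input rows, and separately the output rows, into at most $J=J(r,B,\theta)$ clusters so that $q_{ij}$ varies by at most $\theta$ on each product of clusters.

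Let $\Pi$ replace each row by the average over its cluster. It is an orthogonal projection of $\mathcal X$ that does not increase $\|\cdot\|_\infty$. Denote its range by $\mathcal V$, its kernel by $\mathcal V^\perp$, and put $\Pi^\perp=I-\Pi$. The space $\mathcal V^\perp$ consists of the matrices whose rows sum to zero on every cluster.

Let $W\in\mathcal V\cap\mathcal B_{R+2}$. At $W$, every coefficient in (4) and (6) other than $q_{ij}$ is constant on clusters. Consequently
$$
\|\Pi^\perp G(W)\|_\infty\le C\theta,\qquad \|K(W)\Omega\|_\infty\le C\theta\|\Omega\|\quad\text{for }\Omega\in\mathcal V^\perp.\tag{16}
$$
The blocks of $L_W=\mu I+D(W)$ are also constant on clusters. So $L_W$ maps $\mathcal V^\perp$ onto itself, and its inverse has norm at most $1/\mu$ for $\|\cdot\|_\infty$.

**Part 3: Solve for the variation within clusters.** On $\{\Omega\in\mathcal V^\perp:\|\Omega\|_\infty\le\sqrt\theta\}$, consider the map
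$$
\Omega\mapsto\Omega-L_W^{-1}\Pi^\perp G(W+\Omega).
$$
By (16), its value at zero has $\|\cdot\|_\infty$-norm at most $C\theta$. Its derivative is
$$
L_W^{-1}\Pi^\perp\big(H(W)-H(W+\Omega)-K(W)\big),
$$
whose operator norm for $\|\cdot\|_\infty$ is at most $C\sqrt\theta$, by Lemma A.1(d) and (16). For small $\theta$, the map is therefore a contraction of this set with constant $1/2$. Its fixed point $\Omega(W)$ satisfies
$$
\Pi^\perp G\big(W+\Omega(W)\big)=0,\qquad \|\Omega(W)\|_\infty\le C\theta .\tag{17}
$$
At the fixed point, the restriction of $\Pi^\perp H$ to $\mathcal V^\perp$ has an inverse of norm at most $2/\mu$, by the Neumann series. The implicit function theorem shows that $\Omega(\cdot)$ is smooth for $\|W\|_\infty<R+2$.

Differentiating (17) repeatedly expresses each derivative of $\Omega(\cdot)$ through this inverse, derivatives of $G$ and lower derivatives of $\Omega(\cdot)$. By Lemma A.1(d), each is bounded in $\|\cdot\|_\infty$ by a constant depending only on $B$, $\mu$ and its order. The same then holds for the derivatives of
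$$
\phi(W)=F\big(W+\Omega(W)\big).
$$

**Part 4: Near-critical points lie near these solutions.** Let $\Theta\in\mathcal B_R$ satisfy $\|G(\Theta)\|\le v\le\theta$, and put $W=\Pi\Theta$. With $\Theta$ held fixed, define the $\mu$-strongly convex functions
$$
f^E(x)=\log\mathbb E_je^{x\cdot u_j}+\tfrac\mu2|x|^2,\qquad f^U(x)=\mathbb E_ie^{e_i\cdot x-\psi_i}+\tfrac\mu2|x|^2 .
$$
Then $G^E_i=\nabla f^E(e_i)-\mathbb E_jq_{ij}u_j$ and $G^U_j=\nabla f^U(u_j)-\mathbb E_iq_{ij}e_i$. So two rows $a,a'$ in the same cluster satisfy
$$
\mu|\Theta_a-\Theta_{a'}|\le|G_a|+|G_{a'}|+\theta R .
$$
Averaging over $a'$ gives $\|\Theta-W\|\le(2v+2\theta R)/\mu\le C\theta$.

Let $\widehat\Theta=W+\Omega(W)$ and $\Delta=\Theta-\widehat\Theta\in\mathcal V^\perp$. The segment from $\widehat\Theta$ to $\Theta$ lies in $\mathcal B_{R+1}$ and within $\|\cdot\|$-distance $C\theta$ of $W$. Along it, $D\succeq0$, Lemma A.1(d) and (16) give
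$$
\langle\Delta,H\Delta\rangle\ge(\mu-C\theta)\|\Delta\|^2\ge\tfrac\mu2\|\Delta\|^2
$$
for small $\theta$. By (17), $G(\widehat\Theta)$ is orthogonal to $\Delta$. Integrating along the segment,
$$
\tfrac\mu2\|\Delta\|^2\le\langle G(\Theta)-G(\widehat\Theta),\Delta\rangle\le v\|\Delta\| .
$$
Thus $\|\Delta\|\le2v/\mu$. Lemma A.1(a) now gives
$$
|F(\Theta)-\phi(W)|\le Cv,\qquad \|G(\widehat\Theta)\|\le Cv.\tag{18}
$$
None of the constants so far depends on $J$. We can therefore fix $\theta$, and with it $J$.

**Part 5: Apply the Sard theorem.** Give $\mathcal V$ the Euclidean norm $|W|$ obtained by listing one row from each cluster. Its dimension is at most $N=2Jd_1$, and $\|W\|_\infty\le|W|\le\sqrt{2J}\,\|W\|_\infty$. The set $\mathcal V\cap\mathcal B_R$ is covered by boundedly many Euclidean unit balls centered in it. These balls lie in $\mathcal B_{R+1}$, where Part 3 bounds the derivatives of $\phi$.

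By (17), the derivative of $\phi$ at $W$ along $\dot W\in\mathcal V$ is $\langle G(\widehat\Theta),\dot W\rangle$. So (18) shows that every element of $\Sigma(v)$ is within $Cv$ of a value $\phi(W)$ with $W\in\mathcal V\cap\mathcal B_R$ and $|\nabla\phi(W)|\le Cv$. Applying (T7) on each ball with $k\ge\max\{2,N/\beta\}$ proves the lemma. ∎
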